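# Clean Sample Selection in the Mean-Shift Model: Rates for Arbitrary Designs and Matching Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-shift methods for noisy labels assume that the true one-hot label is a linear function of $p$ features, up to a Gaussian residual of size $\sigma$. We ask how small a False-Selection-Rate (FSR) an efficient method can reach in this model while keeping the clean data. We place no further condition on the design. The noise may depend on the instance, provided that labels are independent and the true label is the most likely one by a fixed gap.

Fix the number of classes, the gap and a small $\sigma$. Let $n\approx p^{\alpha}$ with $p\to\infty$, where $\alpha>1$ and $2\alpha$ is not an integer. We give a polynomial-time algorithm whose FSR and fraction of missed clean samples are both $O(\sigma^{\lfloor2\alpha\rfloor})$. Conversely, a statistical query algorithm with the precision of $n$ samples that keeps a constant fraction of the data has worst-case FSR $\Omega(\sigma^{\lfloor2\alpha\rfloor})$, unless it makes $\exp(p^{\Omega(1)})$ queries. We prove a corresponding low-degree bound. Exhaustive search reaches $O(e^{-1/(4\sigma^2)})$ for every $\alpha>1$. The main tool is a Rademacher bound for moment relaxations that holds for every design, at both even and odd orders.

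## 1 Introduction

A common defence against noisy labels is to train on a subset of the data that is believed to be clean. Such a subset must be pure, it must be large, and it must be found in reasonable time. This raises the question: *how pure can a large, efficiently selected subset be?*

**Preliminary.** Wang, Fu and Sun [1] study selection through the model
$$Y=X\beta+\gamma+\varepsilon. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ holds the features and $Y\in\mathbb R^{n\times c}$ holds the observed one-hot labels. The entries of $\varepsilon$ are $\mathcal N(0,\sigma^2)$, and the mean shift $\gamma$ vanishes exactly on the clean rows. They measure purity by the FSR, the expected fraction of wrong labels among those selected.

**SPR and Knockoffs-SPR.** Scalable Penalized Regression (SPR) [1, 2] recovers the clean set under conditions that include irrepresentability, which involves the unknown noisy set. Knockoffs-SPR [1] instead compares each label with a permuted one. Its analysis assumes that a wrong label and a wrong permuted label are equally likely to win this comparison, which restricts the noise. It also gives no lower bound on the size of the selected set.

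**The moment cycle.** We keep model (1) and drop both conditions. Our algorithm repeatedly corrects a set of soft labels, using a semidefinite relaxation of the $m$-th power of a linear score. It attains the following rates, and our lower bounds match each of them.

| Sample size $n\approx p^\alpha$ | FSR |
|---|---|
| $1<\alpha<3/2$ | $\sigma^2$ |
| $3/2<\alpha<2$ | $\sigma^3$ |
| $m/2<\alpha<(m+1)/2$ | $\sigma^m$ |

Each further factor $\sqrt p$ of data thus improves the FSR by one factor of $\sigma$. The table is in the limit $p\to\infty$ with $\sigma^2\le2/m$ fixed. Its constants depend on $m$, $c$, the gap and the fraction of data kept, but not on $\sigma$.

**Contributions.**

- **Methodologically**, we give a cycle of fitting and relabeling with a guarantee that holds although every round reuses all the labels.
- **Statistically**, we bound its selection errors for every fixed design by the $\ell_m$ residual of a linear fit to the *true* labels, plus a sampling term.
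- **Computationally**, we prove lower bounds of the same order in the statistical query (SQ) and low-degree frameworks. They hold with exactly Gaussian residuals, balanced classes and any positive bound on the noise rate.
- **Technically**, we show that the order-$m$ moment relaxation of bounded linear scores has Rademacher complexity $\tilde O(\sqrt{np^{m/2}})$ on every design.

**Logistics.** Section 2 presents the algorithm and its recovery theorem. Section 3 gives the FSR bounds. Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Clean Sample Selection

### 2.1 Problem Setup

Sample $i$ has features $x_i\in\mathbb R^p$, a true label $y_i^*\in[c]$ and an observed label $y_i\in[c]$. In this section the pairs $(x_i,y_i^*)$ are fixed and arbitrary. The observed labels are independent, with $\pi_{il}=\mathbb P(y_i=l)$. We assume that for some $\Delta>0$,
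$$\pi_{i,y_i^*}-\pi_{il}\ge\Delta\qquad\text{for all }i\text{ and all }l\ne y_i^*. \tag{2}$$
The vectors $\pi_i$ are unknown and may differ for every sample. Most labels may be wrong. For example, 80% symmetric noise on ten classes satisfies (2) with $\Delta=1/9$.

The clean set is $\mathcal C=\{i:y_i=y_i^*\}$. A selector sees $(x_i,y_i)_{i\le n}$ and returns a set $\hat{\mathcal C}$.

**Notation.** We write $e_l$ for the $l$-th one-hot vector and $\beta_l$ for the $l$-th column of $\beta$. The positive and negative parts of a vector $s$ are $s_+$ and $s_-$. An unmarked norm is the Euclidean or operator norm. The symbols $\xi_i$ denote independent uniform signs, and $C$ is an absolute constant that may change between statements.

### 2.2 Clean Sample Selection via a Moment Cycle

The algorithm has two parameters, an integer $m\ge2$ and a bound $L\ge1$ on the linear scores.

**Step i): The scores.** Let $w$ be a vector of $p$ indeterminates and put $a_i=\langle w,x_i\rangle$. Let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials in $w$ of degree at most $2m$ such that
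$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}Q^2\ge0\ \ (\deg Q\le m),\qquad \tilde{\mathbb E}(1-a_i^2)Q^2\ge0\ \ (i\le n,\ \deg Q\le m-1). \tag{3}$$
These are semidefinite constraints. Evaluation at any $w$ with $\max_i|a_i|\le1$ satisfies them. Define
$$\mathcal F=\{(\tilde{\mathbb E}a_i^m)_{i\le n}:\tilde{\mathbb E}\in\mathcal P\},\qquad \mathcal S=\{S\in\mathbb R^{n\times c}:\text{every column lies in }(L/2)^m\mathcal F\}.$$

**Step ii): The update.** For $s\in\mathbb R^c$ and a probability vector $u\in\mathbb R^c$, let
$$\bar s=\frac{s_+}{1\vee\|s_+\|_1},\qquad u\oplus s=(1-\|\bar s\|_1)u+\bar s .$$
Then $u\oplus s$ is again a probability vector. On matrices, $\oplus$ acts row by row.

**Step iii): The objective.** The penalty
$$P(s)=\|s-\bar s\|_1=\|s_-\|_1+(\|s_+\|_1-1)_+$$
is convex. Given soft labels $U$ with rows $u_i$, we maximize over $S\in\mathcal S$ the concave function
$$F_U(S)=\sum_{i=1}^n\Big[\sum_{l=1}^c s_{il}\big(\mathbf 1\{y_i=l\}-u_{i,y_i}\big)-P(s_i)\Big]. \tag{4}$$

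> **Algorithm 1: Moment cycle**
>
> 1. Replace $X$ by an orthonormal basis of its column space. Set every row of $U^0$ to the uniform vector, and set $T=\lceil4^m\log n\rceil$.
> 2. For $t=0,\dots,T-1$, find $S^t\in\mathcal S$ that maximizes $F_{U^t}$ to within $1$, and set $U^{t+1}=U^t\oplus S^t$.
> 3. Return $\hat{\mathcal C}=\{i:u^T_{i,y_i}>1/2\}$.

In terms of (1), the estimated mean shift is $\hat\gamma=Y-U^T$, and sample $i$ is kept when $\|\hat\gamma_i\|_1<1$.

For fixed $m$, the algorithm uses a number of arithmetic operations polynomial in $n$, $p$ and $c$. Indeed, after line 1 we have $\|x_i\|\le1$ and $\|w\|^2=\sum_ia_i^2$, so all moments in (3) are bounded by $n^m$. The moments of the uniform law on the centred cube of side $p^{-1/2}$ form an interior point with inverse-polynomial slack. The ellipsoid method therefore applies.

### 2.3 The Theory of Clean Set Recovery

**Theorem 1 (Clean set recovery).** *Let $n\ge3$, and suppose that the observed labels are independent and satisfy (2). For every $\beta\in\mathbb R^{p\times c}$ with $\max_{i,l}|\beta_l^\top x_i|\le L$, Algorithm 1 satisfies*
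$$\mathbb E|\hat{\mathcal C}\triangle\mathcal C|\le\frac1\Delta\Big[8^{m+1}\sum_{i=1}^n\|e_{y_i^*}-\beta^\top x_i\|_m^m+(CL)^m(c\log n)^{3/2}\sqrt{n\,p^{m/2}\log(2p)}\Big].$$

The proof is in Appendix A. The theorem needs no eigenvalue or irrepresentability condition, and no distribution for the residuals. The algorithm does not use $\Delta$. For $m=2$, the sum is the residual sum of squares of a linear fit to the true labels.

Three ideas lie behind the result.

**Powers.** Outside class $l$, the score $\beta_l^\top x$ has size $\sigma$. Its $m$-th power therefore moves only about $\sigma^m$ of the mass to the wrong class.

**Cycling.** A polynomial that is accurate to order $\sigma^m$ near both $0$ and $1$ needs degree $2m-1$. The cycle needs accuracy only near $0$. On class $l$ itself it is enough to correct a constant fraction of the remaining error in each round.

**Complexity.** Polynomials of degree $m$ have about $p^m$ coefficients, but $\mathcal F$ overfits no more than a class with $\tilde O(p^{m/2})$ parameters. For odd $m$ and arbitrary designs, the variance in the usual matrix concentration bound can be too large. We keep that variance as a matrix and bound it through the constraints (3).

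## 3 Controlled Clean Sample Selection

We measure purity and power by
$$\mathrm{FSR}=\mathbb E\frac{|\hat{\mathcal C}\setminus\mathcal C|}{|\hat{\mathcal C}|\vee1},\qquad \mathrm{Miss}=\mathbb E\frac{|\mathcal C\setminus\hat{\mathcal C}|}{|\mathcal C|\vee1}.$$
Let $\mathcal M=\mathcal M(p,c,\sigma,\Delta)$ be the set of laws of $(x,y^*,y)$ with the following two properties.

- **M1, Linear relation:** for some $\beta$, the residual $e_{y^*}-\beta^\top x$ is $\mathcal N(0,\sigma^2I_c)$ and independent of $y^*$.
- **M2, Plurality:** the conditional law of $y$ given $(x,y^*)$ satisfies (2) almost surely.

M1 is our reading of (1). A one-hot vector cannot be Gaussian given $x$, so we take the residual to be independent of the class. Apart from the projection $\beta^\top x$, the features are arbitrary. In this section the $n$ samples are i.i.d. from a law in $\mathcal M$.

### 3.1 FSR Control of the Moment Cycle

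**Corollary 2 (FSR control).** *Let $\sigma\le1$, $n\ge3$ and $L=1+2\sqrt{\log(cn)}$. For every law in $\mathcal M$, Algorithm 1 satisfies*
$$\max(\mathrm{FSR},\mathrm{Miss})\le\frac1{\Delta^2}\Big[16c\,(8\sigma\sqrt m)^m+C^mc^{3/2}\log^{m/2+2}(cnp)\sqrt{\frac{p^{m/2}}n}\Big].$$

With the other parameters fixed, the second term vanishes as $p\to\infty$ if $n\ge p^\alpha$ for some $\alpha>m/2$. Unlimited computation does better.

**Proposition 3 (Exhaustive search).** *Choose a linear argmax classifier that agrees with the most observed labels, and keep the samples on which it agrees. For $n\ge3$ and every law in $\mathcal M$,*
$$\max(\mathrm{FSR},\mathrm{Miss})\le\frac{Cc}{\Delta^2}\Big[e^{-1/(4\sigma^2)}+\sqrt{\frac{p\log n}{n}}\Big].$$

### 3.2 The Limit of Efficient FSR Control

An SQ algorithm accesses the data through the oracle $\mathrm{VSTAT}(n)$ [3], which models the precision of $n$ samples. A query is a function $f(x,y)\in[0,1]$. If its mean is $\bar f$, the oracle may return any number within
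$$\max\Big\{1/n,\sqrt{\bar f(1-\bar f)/n}\Big\}$$
of $\bar f$. An SQ selector outputs a rule $\Psi(x,y)\in[0,1]$, the probability of keeping a sample. The rule has *yield* $\mathbb E\Psi$ and *false selection rate* $\mathbb E[\Psi\mathbf 1\{y\ne y^*\}]/\mathbb E\Psi$.

**Theorem 4 (Lower bounds).** *Fix $c\ge2$, $\Delta\in(0,1)$, $\kappa\in(0,1]$, $\sigma>0$, an integer $m$ with $2\le m\le2/\sigma^2$, and $\alpha<(m+1)/2$. Let $n\le p^\alpha$ and*
$$q^*=\frac{\kappa^2(1-\Delta)^2}{192}\Big(\frac{\sigma\sqrt m}{7}\Big)^m .$$
*There is $\tau>0$ and, for all large $p$, a family $\{\mathcal D_v\}\subset\mathcal M$ with balanced classes, indexed by unit vectors $v$, such that the following hold as $p\to\infty$.*

1. *For every SQ selector that makes at most $\exp(p^\tau)$ queries, there is a valid $\mathrm{VSTAT}(n)$ oracle under which its rule has yield below $\kappa$ or false selection rate above $q^*$. This holds with probability $1-o(1)$ over a uniform $v$ and the selector's randomness.*

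2. *There are laws $\mathsf P,\mathsf P'$ of $n$ observations, and a product law $\mathsf Q$, with two properties. First, any selector with $\mathbb E|\hat{\mathcal C}|\ge\kappa n$ and $\mathrm{FSR}\le q^*$ under every $\mathcal D_v$ gives, with one call, a test whose acceptance probabilities under $\mathsf P$ and $\mathsf P'$ differ by at least $\kappa/2$. Second,*
$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf P'}F|\le O(p^{-1/4})\,\|F\|_{L^2(\mathsf Q)}$$
*whenever $F$ is a sum of square-integrable functions of at most $p^\tau$ observations each. This includes all polynomials of degree at most $p^\tau$.*

The proof is in Appendix B. Part 1 is unconditional within the SQ model. Part 2 shows that any selector beating $q^*$ would solve a testing problem on which all low-degree statistics fail.

For $m/2<\alpha<(m+1)/2$, Corollary 2 and Theorem 4 give the table in Section 1. Both bounds have the form $(\Theta(\sigma\sqrt m))^m$, with absolute constants in the base. They become $e^{-\Theta(1/\sigma^2)}$ when $m$ is a small constant multiple of $\sigma^{-2}$.

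## 4 Related Work

### 4.1 Learning with Noisy Labels

Penalized mean shifts were used for outlier detection in [4] and for label noise in [1, 2]. Yu, Wei and Jing [5] obtain asymptotic false discovery control for conformal selection with noisy calibration responses. Zhu et al. [6] study minimax risk under instance-dependent noise without computational limits. Proposition 3 is the standard empirical risk minimization argument.

### 4.2 Efficient Learning under Instance-Dependent Noise

For two classes, (2) is the Massart condition. The distribution-free halfspace learner of [7] has error close to the bound on the noise rate, a guarantee that does not improve with $\sigma$. For several classes, [8] proves SQ hardness under random noise, and [9] gives algorithms for Gaussian marginals.

The closest design-free method we know is $L_1$ polynomial regression [10]. With two classes and about $p^k$ samples, its standard analysis gives error $O(\sigma^{\lceil k/2\rceil})$ in our model. Corollary 2 gives $O(\sigma^{2k})$ from $\tilde O(p^k)$ samples. The closest lower bound we know is that of [11] for biased halfspaces with Massart noise and Gaussian marginals, which determines the exponent of the dimension up to constants. Our label update is in the spirit of agnostic boosting [12].

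### 4.3 Moment Relaxations and Moment Matching

Trade-offs between moment order and accuracy appear in sum-of-squares clustering [13, 14], where moments are controlled in every direction. Here they are controlled only along the unknown $\beta$.

Barak and Moitra [15] bounded the Rademacher complexity of a moment relaxation for uniformly sampled tensor entries. Our use of that complexity, and our Cauchy–Schwarz step for odd order, follow their work and the literature on refuting random formulas. The threshold $p^{m/2}$ for parity constraints on arbitrary hypergraphs was proved in [16], and [17] gave a simpler proof using reweighted matrices. Lemma 5 treats arbitrary real vectors, and to our knowledge its odd case is new.

Our lower bound uses the hidden-direction method of [18] and the moment argument of [19]. The new part is an instance inside $\mathcal M$ that attains the exact power of $\sigma$.

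## 5 Conclusion

In the mean-shift model with independent plurality noise, $\tilde O(p^{m/2})$ samples suffice to reach FSR $O(\sigma^m)$ in polynomial time, for every design. The SQ and low-degree bounds indicate that a smaller order requires about $p^{(m+1)/2}$ samples.

The results have several limits. The lower bounds cover those two frameworks and not all polynomial-time algorithms, and Algorithm 1 itself works on samples rather than queries. The dependence on $c$ and $\Delta$ is not matched. The features must not have been trained on the labels being tested. The semidefinite programs are large, and we report no experiments.

## Appendix A: Clean Set Recovery Theorem

We use three published inequalities.

**(F1)** [20, Theorem 1.5]. Let $M_i$ be fixed $d_1\times d_2$ matrices with $\|\sum M_iM_i^\top\|\le b$ and $\|\sum M_i^\top M_i\|\le b$. Then $\mathbb P(\|\sum\xi_iM_i\|\ge s)\le(d_1+d_2)e^{-s^2/(2b)}$. Hence
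$$\mathbb E\Big\|\sum\xi_iM_i\Big\|^2\le2b\,(1+\log(d_1+d_2)).$$

**(F2)** [20, Corollary 3.3 and Lemma 4.3]. For fixed symmetric $d\times d$ matrices, $\mathbb E\operatorname{tr}e^{H+\xi A}\le\operatorname{tr}e^{H+A^2/2}$. Iterating gives $\mathbb E\operatorname{tr}\exp(\sum\xi_iA_i-\frac12\sum A_i^2)\le d$. By Markov's inequality,
$$\mathbb E\Big[\lambda_{\max}\Big(\sum\xi_iA_i-\tfrac12\sum A_i^2\Big)\Big]_+\le1+\log d .$$

**(F3)** [21]. Let $h_i:\mathbb R^K\to\mathbb R$ be $b$-Lipschitz, and let $\mathcal Z\subset\mathbb R^{n\times K}$ be bounded. Then
$$\mathbb E\sup_{Z\in\mathcal Z}\sum_i\xi_ih_i(z_i)\le\sqrt2\,b\,\mathbb E\sup_{Z\in\mathcal Z}\sum_{i,k}\xi_{ik}z_{ik}.$$

**Lemma 5.** *Let $m\ge2$ and $\Lambda=1+\log(2p^m)$. For all $x_1,\dots,x_n\in\mathbb R^p$,*
$$\mathbb E\sup_{\tilde{\mathbb E}\in\mathcal P}\sum_{i=1}^n\xi_i\tilde{\mathbb E}a_i^m\le28\sqrt{\Lambda\,n\,p^{m/2}}.$$

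*Proof.* By (3), the form $(Q,Q')\mapsto\tilde{\mathbb E}QQ'$ is positive semidefinite on polynomials of degree at most $m$. So it obeys Cauchy–Schwarz, and $\tilde{\mathbb E}z^\top Mz\ge0$ for every $M\succeq0$ and every vector $z$ of such polynomials. The identity $1-a^{2j}=(1-a^2)\sum_{r<j}a^{2r}$ also gives
$$\tilde{\mathbb E}a_i^{2j}Q^2\le\tilde{\mathbb E}Q^2\qquad\text{whenever }j+\deg Q\le m. \tag{5}$$

*Reduction to samples of low leverage.* We show that every nonempty $I\subset[n]$, of size $\nu$, has a subset $J$ with $|J|\ge\nu/2$ and
$$\mathbb E\sup_{\tilde{\mathbb E}}\sum_{i\in J}\xi_i\tilde{\mathbb E}a_i^m\le\sqrt{65\Lambda\nu p^{m/2}}. \tag{6}$$
Apply this to $[n]$, then to the remaining indices, and so on. The lemma follows because $\sqrt{65}\sum_{r\ge0}2^{-r/2}<28$.

We may assume that some $x_i$ with $i\in I$ is nonzero. Put $k=\lfloor m/2\rfloor$. The matrix with rows $x_i^{\otimes k}$, $i\in I$, has rank at most $p^k$. Take an orthonormal basis of its column space, and let $\phi_i$ be the rows of the basis matrix. Then there is a vector $z$ of polynomials of degree $k$ such that
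$$a_i^k=\langle\phi_i,z\rangle,\qquad\sum_{i\in I}\phi_i\phi_i^\top=\mathrm{Id},\qquad\|z\|^2=\sum_{i\in I}a_i^{2k}.$$
The same construction in degree one gives vectors $\psi_i$ and a vector $h$ of linear forms with $a_i=\langle\psi_i,h\rangle$. By (5),
$$\tilde{\mathbb E}\|h\|^2\le\nu,\qquad\tilde{\mathbb E}\|z\|^2\le\nu,\qquad\tilde{\mathbb E}\|z\|^4\le\nu^2 .$$
Put $\lambda_1=4p/\nu$ and $\lambda=4p^k/\nu$, and let
$$J=\{i\in I:\|\psi_i\|^2\le\lambda_1,\ \|\phi_i\|^2\le\lambda\}.$$
Since $\sum_I\|\psi_i\|^2\le p$ and $\sum_I\|\phi_i\|^2\le p^k$, we have $|J|\ge\nu/2$.

*Even order.* If $m=2k$, the sum in (6) equals $\tilde{\mathbb E}z^\top(\sum_J\xi_i\phi_i\phi_i^\top)z$, which is at most $\nu\|\sum_J\xi_i\phi_i\phi_i^\top\|$. By (F1) with $b=\lambda$, its expected supremum is at most $\nu\sqrt{2\lambda\Lambda}=\sqrt{8\Lambda\nu p^{m/2}}$.

*Odd order.* Let $m=2k+1$ and $V=\sum_J\xi_ia_i^{2k}\psi_i$. The sum in (6) equals
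$$\tilde{\mathbb E}\langle h,V\rangle\le\big(\nu\,\tilde{\mathbb E}\|V\|^2\big)^{1/2}.$$
By Jensen's inequality it suffices to prove
$$\mathbb E\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\|V\|^2\le65\Lambda p^{m/2}. \tag{7}$$
The diagonal terms of $\tilde{\mathbb E}\|V\|^2$ sum to at most $\sum_J\|\psi_i\|^2\le p$, by (5). The sum of the off-diagonal terms is four times the average, over all $J_1\subset J$ with $J_2=J\setminus J_1$, of
$$Z=\sum_{i\in J_1}\sum_{j\in J_2}\xi_i\xi_j\langle\psi_i,\psi_j\rangle\,\tilde{\mathbb E}a_i^{2k}a_j^{2k}.$$
Fix $J_1$ and define
$$G=\sum_{j\in J_2}\xi_j(\psi_j\otimes\phi_j)\phi_j^\top,\qquad B_i=(\psi_i^\top\otimes\mathrm{Id})G=\sum_{j\in J_2}\xi_j\langle\psi_i,\psi_j\rangle\phi_j\phi_j^\top .$$
With the symmetric matrices $A_i=\phi_i\phi_i^\top\otimes B_i$, we have
$$Z=\tilde{\mathbb E}\,(z\otimes z)^\top\Big(\sum_{J_1}\xi_iA_i\Big)(z\otimes z).$$

For a fixed $t>0$, let
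$$\Xi=\Big[\lambda_{\max}\Big(t\sum_{J_1}\xi_iA_i-\frac{t^2}2\sum_{J_1}A_i^2\Big)\Big]_+ .$$
The $A_i$ depend only on the signs in $J_2$ and have dimension at most $p^{2k}$. Conditioning on those signs, (F2) gives $\mathbb E\Xi\le\Lambda$. For every $\tilde{\mathbb E}\in\mathcal P$,
$$Z\le\frac{\Xi\nu^2}t+\frac t2\sum_{J_1}\tilde{\mathbb E}\,(z\otimes z)^\top A_i^2(z\otimes z). \tag{8}$$
We bound the last sum using (5):
$$\tilde{\mathbb E}\,(z\otimes z)^\top A_i^2(z\otimes z)=\|\phi_i\|^2\,\tilde{\mathbb E}a_i^{2k}\|B_iz\|^2\le\lambda\,\tilde{\mathbb E}\|B_iz\|^2 .$$
Since $\sum_{J_1}\psi_i\psi_i^\top\preceq\mathrm{Id}$, we have $\sum_{J_1}B_i^\top B_i\preceq G^\top G$. The sum in (8) is therefore at most $\lambda\nu\|G\|^2$.

The two variance matrices of $G$ are
$$\sum_{J_2}\|\psi_j\|^2\|\phi_j\|^2\phi_j\phi_j^\top\qquad\text{and}\qquad\sum_{J_2}\|\phi_j\|^2\,\psi_j\psi_j^\top\otimes\phi_j\phi_j^\top .$$
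Both are at most $\lambda_1\lambda\,\mathrm{Id}$, the second because $\psi_j\psi_j^\top\preceq\lambda_1\mathrm{Id}$. So (F1) gives $\mathbb E\|G\|^2\le2\lambda_1\lambda\Lambda$. Taking expectations in (8) and optimizing over $t$,
$$\mathbb E\sup_{\tilde{\mathbb E}}Z\le\Lambda\min_{t>0}\Big(\frac{\nu^2}t+t\lambda^2\lambda_1\nu\Big)=2\Lambda\sqrt{\nu^3\lambda^2\lambda_1}=16\Lambda p^{m/2}.$$
The left side of (7) is thus at most $p+64\Lambda p^{m/2}\le65\Lambda p^{m/2}$. ∎

### A.1 Proof of Theorem 1

Line 1 of the algorithm preserves the set of linear scores and does not increase $p$. For soft labels $U$, define the observed and expected agreement
$$\hat A(U)=\sum_iu_{i,y_i},\qquad A(U)=\sum_i\langle\pi_i,u_i\rangle .$$
Put $r_i(u)=\pi_{i,y_i^*}-\langle\pi_i,u\rangle$ and $R(U)=\sum_ir_i(u_i)$. By (2),
$$\Delta(1-u_{y_i^*})\le r_i(u)\le1 .$$
Every $i\in\hat{\mathcal C}\triangle\mathcal C$ has $u^T_{i,y_i^*}\le1/2$. Hence
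$$|\hat{\mathcal C}\triangle\mathcal C|\le2R(U^T)/\Delta. \tag{9}$$

*Uniform deviation.* Let $\mathcal U$ be the set of all arrays obtained from $U^0$ by $T$ updates with scores in $\mathcal S$. This set does not depend on the observed labels. Since $0\in\mathcal S$, it includes the arrays obtained by fewer updates. Put
$$\Gamma=\sup_{\mathcal U}(\hat A-A)+\sup_{\mathcal U}(A-\hat A).$$
Symmetrization gives $\mathbb E\Gamma\le4\,\mathbb E\sup_{\mathcal U}\sum_i\xi_iu_{i,y_i}$.

The map $s\mapsto\bar s$ is $2$-Lipschitz in $\ell_1$, because it is the positive part followed by a radial retraction. One update sends $v=u_{i,y_i}$ to
$$v+\sum_l\bar s_l(\mathbf 1\{y_i=l\}-v),$$
which is $1$-Lipschitz in $v$ and $1$-Lipschitz in $\bar s$ for the $\ell_1$ norm. The final value of $u_{i,y_i}$ is therefore a $2\sqrt{cT}$-Lipschitz function, in Euclidean norm, of the $cT$ scores of sample $i$.

Apply (F3) conditionally on the labels. The resulting supremum splits into $cT$ suprema over $(L/2)^m\mathcal F$. Lemma 5 then gives
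$$\mathbb E\Gamma\le8\sqrt2\,(cT)^{3/2}(L/2)^m\cdot28\sqrt{\Lambda np^{m/2}}. \tag{10}$$

*A comparison score.* Let $s^*_{il}=(\beta_l^\top x_i/2)^m$. Evaluation at $w=\beta_l/L$ shows that $S^*\in\mathcal S$. Put $M_i=\|e_{y_i^*}-\beta^\top x_i\|_m^m$. We claim that for every probability vector $u$,
$$r_i(u\oplus s_i^*)+2P(s_i^*)\le(1-4^{-m})\,r_i(u)+2^{m+2}M_i. \tag{11}$$

Suppose first that $M_i\le2^{-m}$. Then every residual coordinate is at most $1/2$ in absolute value. So
$$s^*_{i,y_i^*}\in[4^{-m},9/16],\qquad\sum_{l\ne y_i^*}|s_{il}^*|\le2^{-m}M_i\le1/16 .$$
It follows that $\bar s_i^*=(s_i^*)_+$ and $P(s_i^*)=\|(s_i^*)_-\|_1$. Inequality (11) now follows from
$$r_i(u\oplus s)\le(1-\bar s_{y_i^*})\,r_i(u)+\sum_{l\ne y_i^*}\bar s_l .$$

Suppose instead that $M_i>2^{-m}$. By convexity of $|t|^m$, we have $P(s_i^*)\le\|s_i^*\|_1\le(1+M_i)/2$. The left side of (11) is then at most $2+M_i\le2^{m+2}M_i$. This proves the claim.

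*Contraction.* The gain $\hat A(U\oplus S)-\hat A(U)$ is the linear part of (4) evaluated at $\bar s_i$ in place of $s_i$. The coefficients of that linear part lie in $[-1,1]$. Therefore
$$\hat A(U\oplus S)-\hat A(U)-2\sum_iP(s_i)\le F_U(S)\le\hat A(U\oplus S)-\hat A(U).$$
Since $F_{U^t}(S^t)\ge F_{U^t}(S^*)-1$, this gives
$$\hat A(U^{t+1})\ge\hat A(U^t\oplus S^*)-2\sum_iP(s_i^*)-1 .$$
Both arrays lie in $\mathcal U$, so replacing $\hat A$ by $A$ costs at most $\Gamma$. Together with (11),
$$R(U^{t+1})\le(1-4^{-m})R(U^t)+2^{m+2}\sum_iM_i+1+\Gamma .$$
We have $R(U^0)\le n$ and $n(1-4^{-m})^T\le1$. Summing the recursion yields
$$R(U^T)\le4\cdot8^m\sum_iM_i+4^m(2+\Gamma).$$
Combine this with (9) and (10), using $T\le2\cdot4^m\log n$ and $\Lambda\le Cm\log(2p)$. ∎

### A.2 Proofs of Corollary 2 and Proposition 3

When $\mathcal C$ is nonempty, the ratios that define FSR and Miss are both at most $|\hat{\mathcal C}\triangle\mathcal C|/|\mathcal C|$. For FSR, this follows by adding $|\mathcal C\setminus\hat{\mathcal C}|$ to the numerator and the denominator. Each label is clean with probability at least $\Delta$, so Chernoff's bound gives
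$$\mathbb P(|\mathcal C|<n\Delta/2)\le e^{-n\Delta/8}\le 8/(n\Delta).$$
Hence
$$\max(\mathrm{FSR},\mathrm{Miss})\le\frac{2\,\mathbb E|\hat{\mathcal C}\triangle\mathcal C|+8}{n\Delta}. \tag{12}$$

*Corollary 2.* The matrix $\beta$ in M1 satisfies $\max_{i,l}|\beta_l^\top x_i|\le L$ except with probability $2/(cn)\le1/n$. The exceptional event adds at most $1$ to $\mathbb E|\hat{\mathcal C}\triangle\mathcal C|$. Outside it, apply Theorem 1 conditionally on $(x_i,y_i^*)_{i\le n}$. Then use $\mathbb EM_i\le c(\sigma\sqrt m)^m$ and (12). ∎

*Proposition 3.* Break ties by the smallest index. An argmax classifier is determined by $\binom c2$ homogeneous halfspaces. By Sauer's lemma, these classifiers induce at most $(n+1)^{pc^2}$ labelings of the sample.

Take these labelings, written as one-hot arrays, as the set $\mathcal U$. Hoeffding's maximal inequality gives $\mathbb E\Gamma\le Cc\sqrt{np\log n}$. The classifier defined by $\beta$ misses $y_i^*$ with probability at most $ce^{-1/(4\sigma^2)}$. The maximizer $\hat U$ of $\hat A$ therefore satisfies
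$$\mathbb ER(\hat U)\le nce^{-1/(4\sigma^2)}+\mathbb E\Gamma .$$
Inequality (9) holds with $\hat U$ in place of $U^T$, and (12) finishes the proof. ∎

## Appendix B: Lower Bound Theorem

Let $\varphi$ be the standard normal density and let $Z\sim\varphi$. Put $\mu=\sqrt2/\sigma$ and $B=(7/(\sigma\sqrt m))^m$.

**Lemma 6.** *If $m\le\mu^2$, there is a function $b$ with $|b|\le B$ such that $\mathbb E[b(Z)Q(Z)]=\mathbb EQ(\mu+Z)$ for all polynomials $Q$ of degree at most $m$.*

*Proof.* Norms are taken with respect to $\varphi$. The normalized Hermite polynomial of degree $j$ has mean $\mu^j/\sqrt{j!}$ at $\mu+Z$. Hence
$$|\mathbb EQ(\mu+Z)|\le\|Q\|_2\Big(\sum_{j\le m}\frac{\mu^{2j}}{j!}\Big)^{1/2}\le\|Q\|_2\Big(\frac{e\mu^2}m\Big)^{m/2}.$$
Gaussian hypercontractivity gives $\|Q\|_4\le3^{m/2}\|Q\|_2$. With Hölder's inequality, this implies $\|Q\|_2\le3^m\|Q\|_1$. Since $18e<49$, the functional $Q\mapsto\mathbb EQ(\mu+Z)$ has norm at most $B$ for the $L^1$ norm. By Hahn–Banach it is represented by a function bounded by $B$. ∎

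Taking $Q=1$ shows that $\mathbb Eb(Z)=1$ and $B\ge1$.

### B.1 The Hard Family

Set
$$\eta=\frac{1-\Delta}2,\qquad\rho=\frac\eta3,\qquad\omega=\frac\kappa4,\qquad\delta_1=\frac\omega B,\qquad\delta_0=\eta\rho\delta_1,\qquad\bar\delta=(1-\rho)\delta_0+\rho\delta_1 .$$
Then $q^*=\kappa\delta_0/4$, $\delta_1B\le1/4$ and $\bar\delta\le\delta_1/3$.

Let $d=\lfloor p/c\rfloor-1$, and let $v$ be a unit vector in $\mathbb R^d$. A feature vector consists of a leading block in $\mathbb R^c$ and $c$ blocks in $\mathbb R^d$, padded with zeros.

To draw from $\mathcal D_v$, first choose $j$ uniformly from $[c]$ and let $j'$ be its cyclic successor. Put
$$\theta_j=\frac{e_{j'}-e_j}{\sqrt2},\qquad o=e_j+\sigma(I_c-\theta_j\theta_j^\top)g,\qquad g\sim\mathcal N(0,I_c).$$
Then choose one of two cases.

- **Easy case**, with probability $\omega$. Draw $z$ from the density $\varphi\cdot[1+(1-\omega)\bar\delta(b-1)/\omega]$. Set $y=y^*=j$ and $x=(o+\sigma z\theta_j,\,0)$. The density is positive because $2B\bar\delta/\omega\le2/3$.

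- **Hard case**, with probability $1-\omega$. Draw $t\sim\mathrm{Bernoulli}(\rho)$, and set $y=j$ if $t=0$ and $y=j'$ if $t=1$. With probability $\delta_t$, set $y^*=j'$ and draw $z\sim\mathcal N(\mu,1)$. Otherwise set $y^*=j$ and draw $z$ from the density $\varphi\cdot(1-\delta_tb)/(1-\delta_t)$. Let $\zeta$ be $zv$ plus an independent standard Gaussian vector in $v^\perp$, and set $x=(o,\,e_j\otimes\zeta)$.

The classes are balanced by cyclic symmetry. Almost surely, $x$ reveals which case occurred, and in the hard case $(x,y)$ reveals $j$ and $t$.

*M1 holds.* Let $\beta^\top x$ be the leading block plus $\sigma\sum_l\langle v,x^{(l)}\rangle\theta_l$, where $x^{(l)}$ is the $l$-th block in $\mathbb R^d$. In both cases, $\beta^\top x=o+\sigma z\theta_j$. Given $j$, the density of $z$ on the event $y^*=j$ is
$$\varphi\cdot\big[\omega+(1-\omega)\bar\delta(b-1)+(1-\omega)(1-\bar\delta b)\big]=\varphi\cdot\big[1-(1-\omega)\bar\delta\big].$$
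So $z$ is standard normal conditionally on that event. Conditionally on $y^*=j'$, the variable $z-\mu$ is standard normal, and $\sigma\mu\theta_j=e_{j'}-e_j$. Thus $\beta^\top x-e_{y^*}$ is $\mathcal N(0,\sigma^2I_c)$ given $(j,y^*)$.

*M2 holds.* The easy case has no noise. In the hard case, the probability of a wrong label given $(x,y^*)$ is
$$\frac{\rho(1-\delta_1b(z))}{1-\bar\delta b(z)}\le3\rho=\eta\quad\text{if }y^*=j,\qquad\qquad\frac{(1-\rho)\delta_0}{\bar\delta}\le\frac{\delta_0}{\rho\delta_1}=\eta\quad\text{if }y^*=j'.$$
The gap is therefore at least $1-2\eta=\Delta$.

### B.2 Proof of Theorem 4

We define two more laws of $(x,y)$ by changing only the law of $z$ given $t$ in the hard case. Under $\mathcal D_0$, it is standard normal, so $\mathcal D_0$ does not depend on $v$. Under $\mathcal D_v'$, it is the law of $z$ given $t$ and $y\ne y^*$.

In the hard case, a label is wrong with probability $\delta_0$ if $t=0$, and with probability $1-\delta_1\ge\delta_0$ if $t=1$. So for every $\Psi(x,y)\ge0$,
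$$\mathbb E_{\mathcal D_v}[\Psi\mathbf 1\{y\ne y^*\}]\ge\delta_0\,\mathbb E_{\mathcal D_v'}[\Psi\mathbf 1_{\rm hard}]. \tag{13}$$

*Correlations.* Inner products of functions are taken in $L^2(\mathcal D_0)$. With densities of $(x,y)$, put
$$H_v=\frac{d\mathcal D_v}{d\mathcal D_0}-1,\qquad K_v=\frac{d\mathcal D_v}{d\mathcal D_0}-\frac{d\mathcal D_v'}{d\mathcal D_0}.$$
Both vanish in the easy case. In the hard case, for each $t$, both are functions of $z=\langle v,\zeta\rangle$ that lie in $L^2(\varphi)$, have mean zero and do not depend on $p$. Moreover
$$H_v=\delta_t\big[\varphi(z-\mu)/\varphi(z)-b(z)\big],$$
which is orthogonal to all polynomials in $z$ of degree at most $m$, by Lemma 6.

A function $f$ with normalized Hermite coefficients $\hat f_k$ satisfies
$$\mathbb Ef(\langle u,\zeta\rangle)f(\langle v,\zeta\rangle)=\sum_k\hat f_k^2\langle u,v\rangle^k$$
for standard Gaussian $\zeta$. So there is $\chi<\infty$, independent of $p$, with
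$$|\langle H_u,H_v\rangle|\le\chi|\langle u,v\rangle|^{m+1},\qquad|\langle K_u,K_v\rangle|\le\chi|\langle u,v\rangle| .$$

Choose $\tau>0$ with $(1-\tau)(m+1)/2>\alpha$. Let $D$ be the least even integer that is at least $p^\tau$, and put
$$\vartheta=\chi\,\big(2(m+1)D/d\big)^{(m+1)/2}.$$
Then $n\vartheta\to0$. Independent uniform unit vectors satisfy $\mathbb E\langle u,v\rangle^2=1/d$ and $\mathbb E\langle u,v\rangle^{2k}\le(2k/d)^k$. Hence
$$\big(\mathbb E\langle K_u,K_v\rangle^2\big)^{1/2}\le\chi d^{-1/2},\qquad\big(\mathbb E\langle H_u,H_v\rangle^{2s}\big)^{1/2}\le\vartheta^s\quad(0\le s\le D). \tag{14}$$

*Part 1.* Let the oracle return the mean under $\mathcal D_0$ whenever that is a legal answer, and the true mean otherwise. Fix the selector's randomness, and consider the run in which every answer is the mean under $\mathcal D_0$. The queries and the output $\Psi$ of this run do not depend on $v$.

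Let $f$ be one of these queries, with means $f_0$ and $f_v$ under $\mathcal D_0$ and $\mathcal D_v$. Then $f_v-f_0=\langle f-f_0,H_v\rangle$ and $\|f-f_0\|^2\le f_0(1-f_0)$. By Cauchy–Schwarz and (14),
$$\mathbb E_v(f_v-f_0)^D=\big\langle(f-f_0)^{\otimes D},\mathbb E_vH_v^{\otimes D}\big\rangle\le\big(f_0(1-f_0)\,\vartheta\big)^{D/2}.$$
Markov's inequality gives
$$(f_v-f_0)^2\le\frac{f_0(1-f_0)}{2n}\le\frac{f_v(1-f_v)+|f_v-f_0|}{2n},$$
except with probability $(2n\vartheta)^{D/2}$, which is at most $e^{-2D}$ for large $p$. When this inequality holds, $f_0$ is a legal answer. By a union bound over the queries, the selector outputs $\Psi$ with probability at least $1-e^{-D}$.

The same Cauchy–Schwarz argument gives $\mathbb E_v\langle\Psi,K_v\rangle^2\le\chi d^{-1/2}$. So with probability $1-o(1)$,
$$\mathbb E_{\mathcal D_v'}[\Psi\mathbf 1_{\rm hard}]\ge\mathbb E_{\mathcal D_v}[\Psi\mathbf 1_{\rm hard}]-\frac\kappa4\ge\mathbb E_{\mathcal D_v}\Psi-\frac\kappa2 .$$
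If the yield is at least $\kappa$, the right side is at least half the yield. By (13), the false selection rate is then at least $\delta_0/2>q^*$.

*Part 2.* Define the following laws of the observations:
$$\mathsf P=\mathbb E_v\mathcal D_v^{\otimes n},\qquad\mathsf P'=\mathbb E_v\big[\mathcal D_v'\otimes\mathcal D_v^{\otimes(n-1)}\big],\qquad\mathsf Q=\mathcal D_0^{\otimes n}.$$
The test runs the selector on a random permutation of the data. It accepts if observation 1 belongs to the hard case and is selected.

Under $\mathsf P$, the test accepts with probability at least $\kappa-\omega=3\kappa/4$. Under each $\mathcal D_v^{\otimes n}$,
$$q^*\ge\mathrm{FSR}\ge\frac{\mathbb E|\hat{\mathcal C}\setminus\mathcal C|}n=\mathbb P(1\in\hat{\mathcal C},\ y_1\ne y_1^*).$$
Apply (13) to observation 1 and average over $v$. This shows that under $\mathsf P'$ the test accepts with probability at most $q^*/\delta_0=\kappa/4$, which proves the first property.

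For the second property, expand
$$\frac{d\mathsf P}{d\mathsf Q}-\frac{d\mathsf P'}{d\mathsf Q}=\sum_{J\subset\{2,\dots,n\}}W_J,\qquad W_J=\mathbb E_v\Big[K_v(x_1,y_1)\prod_{i\in J}H_v(x_i,y_i)\Big].$$
Since $H_v$ and $K_v$ have mean zero, the $W_J$ are mutually orthogonal in $L^2(\mathsf Q)$. For the same reason, $W_J$ is orthogonal to $F$ when $|J|\ge D$. For $|J|=s<D$, Cauchy–Schwarz and (14) give
$$\|W_J\|^2=\mathbb E_{u,v}\big[\langle K_u,K_v\rangle\langle H_u,H_v\rangle^s\big]\le\chi d^{-1/2}\vartheta^s .$$
There are at most $n^s$ sets of size $s$. Therefore
$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf P'}F|^2\le\|F\|^2_{L^2(\mathsf Q)}\,\chi d^{-1/2}\sum_{s<D}(n\vartheta)^s=O(p^{-1/2})\,\|F\|^2_{L^2(\mathsf Q)} .$$
This completes the proof. ∎
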